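# What Does a Discriminator Learn After It Has Been Fooled?

Claude

*Autonomous unpublished manuscript*

## Abstract

Once a generative adversarial net (GAN) has converged, its discriminator outputs 1/2 and every choice of hidden features is optimal. Mao et al. concluded that the features are then free to differ between samples, but that nothing guides them. We prove that under stochastic gradient training they are guided by the sampling noise, and we determine where they go. With whitened features and an R1 or consistency penalty, a smooth network of any depth descends a spectral objective. If the feature layer can move freely in a fixed function space, it converges to the Laplacian eigenmap of the data in that space, from every initialization and in polynomial time. These features are minimax optimal for linear probing of smooth tasks. Without the penalty and the whitening, the same mechanism drives the features to the directions of least variance. For identifiable mixture generators, the result covers the whole run of simultaneous descent-ascent from an arbitrary starting point.

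## 1 Introduction

A feature extractor is judged on tasks for which it was not trained. When no labels are available, a GAN [2] offers two ways to build one. The first is to learn an inverse of the generator [3]. The second is to remove the output layer of the discriminator and keep the rest, as Radford et al. [4] did.

The second way is hard to justify. Springenberg [5] objected that telling real from generated samples gives no reason to tell real samples from each other. The evidence is mixed: Chen et al. [6] observed that discriminators forget class information as training continues, while Zhang and Maire [7] hypothesized that smoothness regularization makes them organize the data semantically.

Mao et al. [1] listed three possible explanations of the successes:

- **a)** Something other than the discrimination task guides the features.
- **b)** Nothing guides them, but they are free to vary.
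- **c)** They retain what was learned before convergence.

They chose **b**, because an optimal discriminator does not constrain the features in the null space of its output layer. We study the stochastic training algorithm instead of its optima, and in our model the answer is **a**. Sampling noise keeps the output layer fluctuating around zero, and these fluctuations push on the hidden layers in a definite direction.

The closest earlier work concerns label noise. Blanc et al. [8] discovered a noise-induced drift along a manifold of minimizers, and Damian et al. [9] proved that it reaches approximate stationary points. Li, Wang and Arora [10] derived its small-step limit over a finite horizon. They obtain the trace of the Hessian for label noise and a log-determinant for isotropic noise. For a frozen perfect generator, the drift in our Proposition 3 is an instance of their formula. Such a limit does not identify the final features from every initialization, since the limiting flow can stay at a saddle. It also does not cover an adapting opponent.

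Maennel et al. [11] proved that, for Gaussian inputs, random labels align the covariance of first-layer weights with that of the data, without determining which directions are selected. Local stability theory for GANs [12, 13] does not select among equilibrium discriminators. Khrulkov et al. [14] showed that the data Laplacian governs the linearized dynamics of the discriminator's output, in a model without hidden features. Laplacian eigenfunctions are known to be good features when they are optimized explicitly [15, 16]. To our knowledge, it has not been shown that adversarial training finds them.

The contributions are as follows.

a) For smooth networks with all layers trained, the features approach stationary points of an explicit objective. They avoid the saddles whose unstable directions change the feature space (Theorem 1).

b) For a free feature layer, they converge from every initialization to an explicit eigenspace (Theorem 2). This also excludes possibility **c** in the long run.

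c) The limit is minimax optimal with whitening and a penalty, and can be useless without them (Corollaries 1 and 2).

d) The required convergence of the GAN is proved, rather than assumed, for a class of generators trained simultaneously with the discriminator (Theorem 3).

## 2 Analyze the discriminator of a converged GAN

As in [1], the discriminator consists of a feature extractor $f_w(x)\in\mathbb R^m$, a linear head $a$ without bias, and a sigmoid:

$$D(x)=\sigma(a\cdot f_w(x)).$$

Its logit is penalized by a quadratic form $\mathcal E(\varphi)=\mathbb E|\mathcal T\varphi(\omega)|^2$, where $\mathcal T$ is linear. The R1 penalty [13] has $\mathcal T\varphi(x)=\nabla\varphi(x)$ at a real sample. Consistency regularization [17] has $\mathcal T\varphi(x,x')=\varphi(x)-\varphi(x')$ at two views of a sample.

At step $k$ we draw a real sample $x_k\sim p_r$, a generated sample $\tilde x_k\sim p_k$ and a penalty sample $\omega_k$, independently given the past. The generated distribution $p_k$ may depend on the whole past. The sampled objective is

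$$\hat V_k=\log[2D(x_k)]+\log[2(1-D(\tilde x_k))]-\tfrac\gamma4|\mathcal T(a\cdot f_w)(\omega_k)|^2. \tag{1}$$

The head is kept in the unit ball. The hidden weights are normalized, meaning that they lie on a compact manifold $M\subset\mathbb R^d$ without boundary, such as a product of spheres or of sets of orthonormal matrices. With $\Pi$ the nearest-point projection onto $M$, the update is

$$a_{k+1}=\operatorname{Proj}(a_k+\eta\nabla_a\hat V_k),\qquad w_{k+1}=\Pi(w_k+\eta\nabla_w\hat V_k). \tag{2}$$

Gradients and Hessians in $w$ are Riemannian. The initial point is arbitrary.

**Standing assumptions.** There is a number $K\ge2$ with the following properties.

- $m,d,\gamma\le K$.
- $\Pi$ is defined within distance $1/K$ of $M$, and its derivatives up to order 8 are bounded there by $K$. Functions on $M$ are extended by composing with $\Pi$.
- $f_w(x)$, $\mathcal Tf_w(\omega)$ and their derivatives in $w$ up to order 8 are bounded by $K$.
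- $\mathbb E_{p_r}f_w=0$ and $F(w):=\mathbb E_{p_r}f_wf_w^T\succeq I/K$.

Throughout, $C$ and $1/c$ denote changing positive constants bounded by a polynomial in $K$, and in $1/\rho$ when a parameter $\rho$ appears. We assume $\eta\le c$. The symbol $O(\cdot)$ is a bound with such a constant that holds on every sample path. A fixed function on $M$ is *regular* if it and its derivatives of the orders used are bounded by $C$. We write $\mathbb E_k$ for expectation given the past, $\Delta$ for a one-step increment, $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the norm of $L^2(p_r)$.

Define $Q(w)$ by $a^TQa=\mathcal E(a\cdot f_w)$, and put $H=F+\gamma Q$. We consider two discriminators.

| Discriminator | Condition | $J(w)$ | $S(w)$ |
|---|---|---|---|
| whitened | $F\equiv I,\ \gamma\ge1/K$ | $\log\det(I+\gamma Q)$ | $H^{-1}/2$ |
| plain | $\gamma=0$ | $\operatorname{tr}F$ | $I/2$ |

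In both cases, for every tangent vector $v$,

$$HS+SH=F,\qquad S\succeq cI,\qquad 2\operatorname{tr}(S\,\partial_vH)=\partial_vJ. \tag{3}$$

An example of the first kind is a tanh network of any depth, with orthonormal weights and non-increasing widths, followed by a whitening layer that uses population statistics. If inputs are bounded and $p_r$ has a density, the covariance before whitening is never singular, and compactness supplies $K$.

Mao et al. state their conclusions for a successfully trained GAN. To make this notion quantitative, let $\mathsf d(p,p')$ be the $C^3$ norm of

$$w\mapsto(\mathbb E_p-\mathbb E_{p'})(f_w,\ f_w^{\otimes2},\ f_w^{\otimes3}),$$

and put $\delta_k=\mathsf d(p_r,p_k)\le C$.

**Definition 1.** Let $\eta\le\kappa\le1$. Training is *$\kappa$-successful from step $k_0$* if, for all $k\ge k_0$,

$$\mathbb E\delta_k^2\le K\kappa\eta,\qquad \mathbb E\delta_k^4\le K\eta^2,\qquad \mathsf d(p_{k+1},p_k)\le K\kappa\eta(|a_k|+\sqrt\eta).$$

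The ideal case $p_k=p_r$ satisfies this with $\kappa=\eta$. Section 4 verifies it for generators trained with step size $\kappa\eta$. For the rest of this section, we assume Definition 1 and nothing else about the generator.

We first show that the head is small.

**Proposition 1.** If $\mathbb E\delta_k^4\le K\eta^2$ for $k\ge k_0$, then $\mathbb E|a_k|^4\le C\eta^2$ for $k\ge k_0+\eta^{-2}$.

*Proof:* Put $\xi=(f_w(x_k)-f_w(\tilde x_k))/2$, $b_k(w)=\mathbb E_k\xi$ and $\ell(t)=\log\cosh(t/2)$. Then

$$\hat V_k=a\cdot\xi-\ell(a\cdot f_w(x_k))-\ell(a\cdot f_w(\tilde x_k))-\tfrac\gamma4|\mathcal T(a\cdot f_w)(\omega_k)|^2. \tag{4}$$

Its conditional mean $V$ is concave in $a$ and vanishes at $a=0$. Since $\ell(t)\ge t^2/(8+4|t|)$,

$$a\cdot\nabla_aV\le V\le a\cdot b_k-c|a|^2. \tag{5}$$

Square the inequality $|a_{k+1}|^2\le|a_k|^2+2\eta a_k\cdot\nabla_a\hat V_k+C\eta^2$. Using (5), $|b_k|\le\delta_k$ and Young's inequality, we get

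$$\mathbb E_k|a_{k+1}|^4\le(1-c\eta)|a_k|^4+C\eta(\delta_k^4+\eta^2).$$

Iterate, and note that $e^{-c/\eta}\le C\eta^2$. ∎

We often drop the index $k$ below. Errors will be measured by

$$r_k=\eta(|a_k|^4+\delta_k^2+\kappa|a_k|^2+\kappa\eta).$$

Each of $\eta\delta|a|^2$, $\eta^2|a|^2$, $\eta^2\delta$ and $\eta^3$ is $O(r)$. Proposition 1 gives

$$\mathbb Er_k\le C\eta^2\kappa,\qquad \mathbb E(|a_k|^2+\delta_k^2)\le C\eta\qquad(k\ge k_0+\eta^{-2}). \tag{6}$$

Taylor expansion of (4) gives

$$
\begin{aligned}
\Delta a&=\eta\xi+O(\eta|a|),\\
\Delta w&=\eta\nabla_w(a\cdot\xi)+O(\eta|a|^2),\\
\mathbb E_k\Delta a&=\eta(b-\tfrac12Ha)+O(\eta\delta|a|+\eta|a|^3),\\
\mathbb E_k\Delta w&=\eta\nabla_w(a\cdot b-\tfrac14a^THa)+O(r),\\
\mathbb E_k\Delta a\Delta a^T&=\tfrac12\eta^2F+O(r).
\end{aligned}\tag{7}
$$

To check these, write $\nabla_a\hat V_k=\xi-\frac12\hat Ha+O(|a|^3)$, where

$$\hat H=\tfrac12\big(f(x_k)f(x_k)^T+f(\tilde x_k)f(\tilde x_k)^T\big)+\gamma(\mathcal Tf)^T(\mathcal Tf).$$

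Independence, centering and the definition of $\delta$ give

$$\mathbb E_k\hat H=H+O(\delta),\qquad \mathbb E_k\xi\xi^T=F/2+O(\delta),\qquad \mathbb E_k[\xi\otimes\hat H]=O(\delta).$$

The first of these estimates also holds after differentiating in $w$. The map $\Pi$ changes the step by $O(\eta^2|a|^2)$. The projection of the head acts only when $|a|\ge1/2$, so it changes the step by $O(\eta|a|^3)$.

The next proposition says that, on average over time, $aa^T$ may be replaced by $\eta S$. It uses the perturbed test function method [18].

**Proposition 2.** Let $G(w)$ be a regular symmetric matrix and $u(w)$ a regular tangent field. Let $X$ solve $HX+XH=G$. There is an adapted process $\chi_k=O(|a_k|^2+\delta_k^2)$ such that

$$\mathbb E_k\Delta\chi=-\eta(a^TGa+a\cdot\partial_ub)+\eta^2\operatorname{tr}(GS)+O(r),$$

$$\Delta\chi=4\eta a^TX\xi+O(\eta(|a|^2+\delta+\eta)).$$

*Proof:* Since $H\succeq I/K$, the matrix $X$ is regular. Set

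$$q_k=2H^{-1}(\partial_ub_k+4Xb_k),\qquad \chi_k=2a_k^TX(w_k)a_k+a_k\cdot q_k(w_k).$$

The increment of the quadratic term is

$$4a^TX\Delta a+2\Delta a^TX\Delta a+2a^T(\partial_{\Delta w}X)a+O(\eta^2|a|^2+\eta^3).$$

By (7), its mean is $-\eta a^TGa+4\eta a^TXb+\eta^2\operatorname{tr}(XF)+O(r)$. By (3), $\operatorname{tr}(XF)=\operatorname{tr}(GS)$.

The field $q_k$ has $C^2$ norm $O(\delta_k)$, and $q_{k+1}-q_k=O(\kappa\eta(|a|+\sqrt\eta))$. Hence the increment of the linear term is

$$\Delta a\cdot q_k+a\cdot\partial_{\Delta w}q_k+O(\eta^2\delta+\kappa\eta(|a|^2+\eta)).$$

Its mean is $-\frac\eta2a^THq_k+O(r)=-\eta a\cdot(\partial_ub+4Xb)+O(r)$. Adding the two means proves the first claim. The second follows from the same increments and the first two lines of (7). ∎

A linear probe depends only on the span of the features. Let $P_w^\perp$ be the projection in $L^2(p_r)$ onto the orthogonal complement of that span, and define

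$$\|v\|_w^2=\sum_{i=1}^m\|P_w^\perp\partial_vf_{w,i}\|^2.$$

This seminorm measures how fast the direction $v$ turns the feature space. We can now describe the drift and the noise of any observable.

**Proposition 3.** Let $Y=(Y^1,Y^2,\dots)$ be a regular map on $M$ with at most $d$ coordinates. Put $u_j=\nabla Y^j$, and define $\Gamma(w)\succeq0$ by

$$a^T\Gamma a=\sum_j\|P_w^\perp(a\cdot\partial_{u_j}f_w)\|^2.$$

There is an adapted process $Y_k=Y(w_k)+O(|a_k|^2+\delta_k^2)$ with $\Delta Y_k=O(\eta)$ and

$$\mathbb E_k\Delta Y_k=-\tfrac{\eta^2}8\,\partial_{\nabla J}Y+O(r), \tag{8}$$

$$\mathbb E_k|\Delta Y_k|^2\ge\tfrac{\eta^2}8\,a^T\Gamma a-C\eta r. \tag{9}$$

*Proof:* By (7),

$$\mathbb E_k\Delta Y^j(w_k)=\eta\big(a\cdot\partial_{u_j}b-\tfrac14a^T(\partial_{u_j}H)a\big)+O(r).$$

Define $Y^j_k$ by adding to $Y^j(w_k)$ the process of Proposition 2 for $u=u_j$ and $G=-\frac14\partial_{u_j}H$. The terms of order $\eta$ cancel, and (3) gives (8).

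On each sample path,

$$\Delta Y^j_k=\tfrac\eta2\big(\varphi_j(x_k)-\varphi_j(\tilde x_k)\big)+O(\eta(|a|^2+\delta+\eta)),\qquad \varphi_j=a\cdot\partial_{u_j}f+4a^TX_jf.$$

The function $\varphi_j$ is centered under $p_r$, and its second term lies in the feature space. By independence of $x_k$ and $\tilde x_k$, the main term has second moment at least

$$\tfrac{\eta^2}4\|\varphi_j\|^2\ge\tfrac{\eta^2}4\|P_w^\perp(a\cdot\partial_{u_j}f)\|^2.$$

The square of the remainder is $O(\eta r)$. Use $(s+t)^2\ge s^2/2-t^2$ and sum over $j$. ∎

Equation (8) is gradient descent on $J$ with step $\eta^2/8$. Equation (9) will make it leave saddles. For $0<\rho\le1$, let $s_\rho(w)$ be the largest value of $\|v\|_w^2$ over unit eigenvectors $v$ of $\nabla^2J(w)$ with eigenvalue at most $-\rho$. Put $s_\rho(w)=0$ if there are none.

**Theorem 1.** Suppose training is $\kappa$-successful from step $k_0$. Take any $N$ consecutive steps starting at or after $k_0+\eta^{-2}$. Write $\langle\cdot\rangle$ for the expectation averaged over these steps, and put $\nu=\kappa+1/(\eta^2N)$. Then

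$$\langle|\nabla J|^2\rangle\le C\nu,\qquad \langle s_\rho\rangle\le C(\nu^2/\eta)^{1/3}.$$

*Proof:* Summing (8) for $Y=J$ and using (6) proves the first bound. The second is trivial if $\nu>\sqrt\eta$, so assume $\nu\le\sqrt\eta$.

*An observable for the unstable directions.* Pemantle [19] proves avoidance of saddles by following the distance to a stable manifold. We use an explicit substitute for that distance. Regard $\nabla^2J$ as a symmetric $d\times d$ matrix that vanishes on normal vectors. Choose a smooth compactly supported function $\psi$ that equals 1 on $[-C,-\rho]$ and 0 on $[-\rho/2,\infty)$, where $C\ge\sup|\nabla^2J|$. Define

$$Y=\psi(\nabla^2J)\nabla J.$$

This map is regular, because the Fourier representation $\psi(B)=\int\hat\psi(t)e^{itB}dt$ bounds the $j$th derivative in the symmetric matrix $B$ by $\int|t|^j|\hat\psi(t)|dt$. Since $\psi(0)=0$, for tangent $v$ we have

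$$\partial_vY=\psi(\nabla^2J)\nabla^2J\,v+O(|\nabla J||v|). \tag{10}$$

Let $v$ be a unit eigenvector with eigenvalue $\lambda\le-\rho$. Equation (10) gives $\sum_jv_ju_j=\lambda v+O(|\nabla J|)$. Since $\operatorname{tr}\Gamma=\sum_j\|u_j\|_w^2$, the Cauchy–Schwarz inequality yields

$$s_\rho\le C(\operatorname{tr}\Gamma+|\nabla J|^2). \tag{11}$$

It remains to bound $\langle\operatorname{tr}\Gamma\rangle$.

*A bounded function that tends to increase.* Put $\varepsilon=(\eta^2/\nu)^{1/3}\in[\sqrt\eta,1]$ and $U(y)=\sqrt{\varepsilon^2+|y|^2}$. The Hessian of $U$ is at least $\varepsilon^2U^{-3}I$. Thus, for $|z|\le\varepsilon$,

$$U(y+z)\ge U(y)+\nabla U(y)\cdot z+\mathbf 1_{\{|y|\le\varepsilon\}}\frac{|z|^2}{24\varepsilon}. \tag{12}$$

This applies to $y=Y_k$ and $z=\Delta Y_k$, because $C\eta\le\sqrt\eta$.

By (10), $\partial_{\nabla J}Y=\nabla^2J\,Y+O(|\nabla J|^2)$. Replace each eigenvalue $\lambda$ of $\nabla^2J$ by $\min(\lambda,-\rho/2)$. The new matrix is at most $-\rho I/2$ and acts on $Y(w)$ exactly as $\nabla^2J$ does. Since $\nabla U(y)=y/U(y)$, it follows that

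$$-\nabla U(Y_k)\cdot\partial_{\nabla J}Y\ge\frac\rho2\frac{|Y_k|^2}{U(Y_k)}-C(|a|^2+\delta^2+|\nabla J|^2).$$

When $|Y_k|>\varepsilon$, the first term on the right is at least $\rho\varepsilon/4$. When $|Y_k|\le\varepsilon$, it is nonnegative, and we use (9) in the last term of (12). Together with (8) and $\eta\le\varepsilon$, both cases give

$$\mathbb E_k\Delta U(Y_k)\ge\frac{c\eta^2}\varepsilon\min(\varepsilon^2,a^T\Gamma a)-C(\eta^2|\nabla J|^2+r).$$

Since $0\le U(Y_k)\le C$, summing gives $\langle\min(\varepsilon^2,a^T\Gamma a)\rangle\le C\varepsilon\nu$. The inequality $\min(\varepsilon^2,t)\ge t-t^2/\varepsilon^2$ and Proposition 1 then give

$$\langle a^T\Gamma a\rangle\le C(\varepsilon\nu+\eta^2/\varepsilon^2).$$

*Averaging the head.* Sum Proposition 2 for $G=\Gamma$ and $u=0$. By (6),

$$\langle a^T\Gamma a\rangle=\eta\langle\operatorname{tr}(\Gamma S)\rangle+O(1/N+\eta\kappa).$$

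As $S\succeq cI$, we conclude that

$$\langle\operatorname{tr}\Gamma\rangle\le C(\varepsilon\nu/\eta+\eta/\varepsilon^2+\nu)\le C(\nu^2/\eta)^{1/3}.$$

Now apply (11). ∎

To identify the features completely, we need to know which feature spaces the network can express. Let $h(x)\in\mathbb R^n$, with $m<n\le K$, be a centered basis of a function space $\mathcal H$. Assume that $|h|\le K$ and that its covariance satisfies $\Sigma\succeq I/K$. For the whitened discriminator take $\Sigma=I$. Let $L$ be the matrix of $\mathcal E$ in this basis, and assume $|L|\le K$.

**Definition 2.** The extractor is *free in $\mathcal H$* if $f_w=R(w)^Th$ with $R^TR=I_m$, and the following holds at every $w$. For each $B\in\mathbb R^{n\times m}$ with $R^TB=0$, there is a tangent vector $v$ such that

$$(I-RR^T)\partial_vR=B,\qquad |v|\le K|B|.$$

The basic example is a trainable orthonormal layer $R(w)=w$ on top of an arbitrary frozen network $h$. Whitening is then a preprocessing step performed once. The inner layers may also be trained, provided the last hidden layer remains a basis of $\mathcal H$ and the output features are whitened.

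Put $A=\Sigma+\gamma L$, so that $H=R^TAR$. Let $\alpha_1\le\dots\le\alpha_n$ be the eigenvalues of $A$, and assume the gap condition

$$g:=\alpha_{m+1}-\alpha_m\ge1/K. \tag{13}$$

Let $P_*$ project onto the first $m$ eigenvectors, and put $\operatorname{dist}(w)=|(I-P_*)R(w)|$. The following fact of linear algebra is proved in Appendix 1.

**Proposition 4.** For a free extractor satisfying (13), there are numbers $\rho\ge c$ and $J_*$ such that, on all of $M$,

$$c\operatorname{dist}^2\le J-J_*\le C\operatorname{dist}^2,\qquad \operatorname{dist}^2\le C(|\nabla J|^2+s_\rho).$$

Together with Theorem 1, it gives the main result.

**Theorem 2.** Suppose the extractor is free in $\mathcal H$, condition (13) holds, and training is $\kappa$-successful from step $k_0$. Whatever the state of the discriminator at step $k_0$,

$$\mathbb E\operatorname{dist}(w_k)^2\le C(\kappa^2/\eta)^{1/5}\qquad\text{for every }k\ge k_0+\eta^{-3}.$$

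In particular, the bound is $C\eta^{1/5}$ when $\kappa=\eta$.

*Proof:* The claim is trivial unless $\kappa^2\le\eta$. Put $\tau=\kappa^{-3/5}\eta^{-1/5}$ and $N=\lceil\tau/\eta^2\rceil$. Then $1\le\tau\le\eta^{-4/5}$, so the $N$ steps ending at $k$ all come after $k_0+\eta^{-2}$. Also $\kappa\tau=(\kappa^2/\eta)^{1/5}\le1$, so $\nu\le2/\tau$. Theorem 1 and Proposition 4 give

$$\langle J-J_*\rangle\le C(\tau^2\eta)^{-1/3}=C(\kappa^2/\eta)^{1/5}.$$

For each step $l$ in this window, (6) and (8) with $Y=J$ give

$$\mathbb EJ(w_k)\le\mathbb EJ(w_l)+C(\eta+\kappa\tau).$$

Average over $l$ and use Proposition 4 again. ∎

For the whitened discriminator, $A=I+\gamma L$. The limit therefore consists of the $m$ smoothest directions in $\mathcal H$, whatever the value of $\gamma$.

With R1, $L$ is the Galerkin restriction to $\mathcal H$ of the weighted Laplacian $-p_r^{-1}\operatorname{div}(p_r\nabla\,\cdot)$, and the limit is the Laplacian eigenmap [15]. With consistency regularization on an exchangeable pair of views, $L$ comes from the Laplacian of the augmentation graph. Its low eigenfunctions are the target of spectral contrastive learning [16].

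## 3 Analyze the counterparts: the classifier and the plain discriminator

Mao et al. compare the discriminator with an extractor trained by classification. A classifier may do better on tasks close to its own. We now show that it cannot do better in the worst case over smooth tasks.

For a target $\varphi$, define the error of the best linear probe by

$$\operatorname{err}(f,\varphi)=\min_\beta\|\varphi-\beta\cdot f\|.$$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$. For $0\le\lambda\le\lambda_{m+1}$, consider the tasks

$$\mathcal C_\lambda=\{\varphi\in\mathcal H:\ \|\varphi\|\le1,\ \mathcal E(\varphi)\le\lambda\}.$$

The optimality of eigenfunctions for such classes is classical [20] and has been used for contrastive learning [21]. Theorem 2 transfers it to the discriminator.

**Corollary 1.** For the whitened discriminator in Theorem 2 and every $k\ge k_0+\eta^{-3}$,

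$$\mathbb E\sup_{\varphi\in\mathcal C_\lambda}\operatorname{err}(f_{w_k},\varphi)\le\sqrt{\lambda/\lambda_{m+1}}+C(\kappa^2/\eta)^{1/10}.$$

Every extractor with $m$ features in $L^2(p_r)$, however it was trained, has worst-case error at least $\sqrt{\lambda/\lambda_{m+1}}$ on this class.

*Proof:* Write $\varphi=u\cdot h$ and $P=RR^T$. Then

$$\operatorname{err}(f_w,\varphi)=|(I-P)u|\le|(I-P_*)u|+|(I-P)P_*u|.$$

The first term is at most $\sqrt{\lambda/\lambda_{m+1}}$. The second is at most $\operatorname{dist}(w)$, because $|(I-P)P_*|^2=m-\operatorname{tr}(PP_*)=\operatorname{dist}(w)^2$. Apply Theorem 2 and Jensen's inequality.

For the lower bound, the span of the first $m+1$ eigenfunctions contains a unit function orthogonal to any $m$ given features. Multiply it by $\sqrt{\lambda/\lambda_{m+1}}$. ∎

For a label $y\in\{\pm1\}$, the sign of the best probe has classification error at most $\operatorname{err}(f,y)^2$. Suppose two balanced classes are separated, in the sense that their label agrees on the data with a function in $\mathcal H$ of zero energy. The classification error then tends to zero with $\kappa^2/\eta$, although training uses no labels.

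Sampling noise is essential here. At $a=0$ and $p_k=p_r$ the expected gradient vanishes, so noiseless training leaves even the worst features unchanged.

The other counterpart is the plain discriminator. There $A=\Sigma$, and Theorem 2 sends the features to the directions of *least* variance. The following example shows the difference.

**Corollary 2.** Let $x=(y,\sigma_1z_1,\dots,\sigma_{n-1}z_{n-1})$, where the label $y$ and the $z_i$ are independent uniform signs and $0<\sigma_1<\dots<\sigma_{n-1}<1$. Let $\mathcal H$ be the linear functions. Under the hypotheses of Theorem 2 with $\kappa=\eta$, for every $k\ge k_0+\eta^{-3}$:

a) the whitened discriminator with R1 satisfies $\mathbb E\operatorname{err}(f_{w_k},y)^2\le C\eta^{1/5}$;

b) the plain discriminator with $h=x$ satisfies $\mathbb E\operatorname{err}(f_{w_k},y)^2\ge1-C\eta^{1/5}$, even if $y$ was one of its initial features.

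*Proof:* In a), $h=(y,z_1,\dots,z_{n-1})$ and $L=\operatorname{diag}(1,\sigma_1^{-2},\dots,\sigma_{n-1}^{-2})$. Thus $y$ is the first eigenfunction, and $\operatorname{err}\le\operatorname{dist}$.

In b), $P_*$ selects the coordinates of $z_1,\dots,z_m$. For a unit vector $\beta$, the covariance of $y$ with $\beta\cdot f_w$ is the first coordinate of $R\beta$, whose absolute value is at most $\operatorname{dist}$. The variance of $\beta\cdot f_w$ is at least $\sigma_1^2$. Hence $\operatorname{err}^2\ge1-\operatorname{dist}^2/\sigma_1^2$. ∎

Part b) is a provable case of the forgetting described in [6]. It also shows that freedom in the null space does not by itself exclude noise: in this example, noise is all that the features retain.

## 4 Train the two players together

It remains to verify Definition 1 for a generator that is actually trained. Let $\Theta$ be a compact convex set whose dimension and diameter are at most $K$. Suppose $p_{\theta_*}=p_r$ for some $\theta_*\in\Theta$. We allow two kinds of generator.

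- **A mixture** $p_\theta=\sum_j\theta_j\pi_j$ of fixed distributions, where $\Theta$ is the whole simplex. The stochastic gradient of (1) has coordinates $\hat g_j=\log[2(1-D(x^j))]$, with $x^j\sim\pi_j$.
- **A smooth network** $\mathcal G_\theta(z)$, where $\operatorname{diam}\Theta\le c$ and the derivatives of $f_w(\mathcal G_\theta(z))$ in $(w,\theta)$ up to order 8 are bounded by $K$. Here $\hat g=\nabla_\theta\log(1-D(\mathcal G_\theta(z)))$.

Simultaneously with (2), the generator takes the two-time-scale step [22]

$$\theta_{k+1}=\operatorname{Proj}_\Theta(\theta_k-\kappa\eta\hat g_k). \tag{14}$$

We assume a uniform version of the identifiability condition used in [12, 13]:

$$|\mathbb E_{p_\theta}f_w|\ge|\theta-\theta_*|/K\qquad(\theta\in\Theta,\ w\in M). \tag{15}$$

**Proposition 5.** Under (15), for any $\kappa\in[\eta,1]$ and any initialization, $\mathbb E|\theta_k-\theta_*|^2\le C\kappa\eta$ for $k\ge3\eta^{-3}$. From that step on, training is $\kappa$-successful, with $K$ replaced by $C$.

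*Proof:* Put $t=\theta-\theta_*$. For both kinds of generator,

$$\hat g=O(|a|),\qquad \mathsf d(p_\theta,p_{\theta'})\le C|\theta-\theta'|,\qquad c|t|\le|b|\le C|t|.$$

This gives the last condition of Definition 1, and $\delta\le C|t|$. At fixed $w$,

$$t\cdot\nabla_\theta V=V(a,\theta)-V(a,\theta_*)+O(|a||t|^2), \tag{16}$$

and the remainder is zero for mixtures. We use two energies with cross terms, as in hypocoercivity [23].

*The fourth moment.* By (5), $a\cdot\nabla_aV\le V(a,\theta)$ and $V(a,\theta_*)\le-c|a|^2$. The projections do not increase $|a|$ or $|t|$. Hence (16) gives

$$\mathbb E_k\Delta(|t|^2/\kappa+|a|^2)\le-c\eta|a|^2+C\eta^2,$$

with an additional term $C\eta|a||t|^2$ for networks. Since $\Delta b=O(\eta|a|)$ and $\mathbb E_k\Delta a=\eta b+O(\eta|a|)$,

$$\mathbb E_k\Delta(a\cdot b)\ge\tfrac\eta2|b|^2-C\eta|a|^2-C\eta^2.$$

Put $\Lambda=|t|^2/\kappa+|a|^2-c_1a\cdot b$, with $c_1$ a sufficiently small constant. Then $\Lambda$ is within a factor 2 of $|t|^2/\kappa+|a|^2$, and

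$$\mathbb E_k\Delta\Lambda\le-c\eta(|a|^2+|t|^2)+C\eta^2\le-c\kappa\eta\Lambda+C\eta^2.$$

The additional term for networks is absorbed because $|t|\le\operatorname{diam}\Theta$ is small. Also $\Delta\Lambda=O(\eta(|a|+|t|+\eta))$, so $(\Delta\Lambda)^2\le C\eta^2(\Lambda+\eta^2)$. Young's inequality yields

$$\mathbb E_k\Lambda_{k+1}^2\le(1-c\kappa\eta)\Lambda_k^2+C\eta^3/\kappa.$$

As $\Lambda_0\le C/\kappa$, we obtain

$$\mathbb E|t_k|^4\le4\kappa^2\mathbb E\Lambda_k^2\le C(e^{-c\kappa\eta k}+\eta^2)\le C\eta^2\qquad(k\ge\eta^{-3}).$$

Proposition 1 now gives $\mathbb E|a_k|^4\le C\eta^2$ for $k\ge2\eta^{-3}$.

*The second moment.* Put $\Psi=|t|^2/\kappa-4a^TH^{-1}b$. By (4) and (16),

$$t\cdot\nabla_\theta V=a\cdot b+O(|t||a|^2+|a||t|^2).$$

Moreover, $\Delta(H^{-1}b)=O(\eta|a|(|t|+\kappa))$. When we insert the third line of (7), the terms in $a\cdot b$ cancel, leaving

$$\mathbb E_k\Delta\Psi\le-4\eta b^TH^{-1}b+C\eta|t|(|t||a|+|a|^2+\eta)+C\kappa\eta(|a|^2+\eta).$$

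For $k\ge2\eta^{-3}$, Young's inequality and the fourth-moment bounds give

$$\mathbb E\Delta\Psi\le-c\eta\mathbb E|t|^2+C\kappa\eta^2.$$

We also have $\big|\kappa\Psi-|t|^2\big|\le|t|^2/2+C\kappa^2|a|^2$. It follows that

$$\mathbb E\Psi_{k+1}\le(1-c\kappa\eta)\mathbb E\Psi_k+C\kappa\eta^2.$$

Since $\Psi\le C/\kappa$, we get $\mathbb E\Psi_k\le C\eta$ for $k\ge3\eta^{-3}$. Therefore $\mathbb E|t_k|^2\le C\kappa\eta$. ∎

A completely free layer can be orthogonal to the generator's error, so it does not satisfy (15) on its own. We therefore give the head a skip connection to some fixed statistics $h_0$. For a mixture whose components have affinely independent means, the whitened input is enough.

Let $f_w=(h_0,w^Th)$, where $w$ ranges over the orthonormal $n\times m$ matrices and $(h_0,h)$ is centered and white. Write the matrix of $\|\cdot\|^2+\gamma\mathcal E$ in the basis $(h_0,h)$ in blocks $A_{ij}$, and put

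$$\hat A=A_{11}-A_{10}A_{00}^{-1}A_{01}\succeq I.$$

This Schur complement measures the roughness that remains after using the skip connection. It equals $I+\gamma L$ when $h_0$ is $\mathcal E$-orthogonal to $h$.

**Theorem 3.** For this whitened discriminator, suppose that $|\mathbb E_{p_\theta}h_0|\ge|\theta-\theta_*|/K$ on $\Theta$ and that $\hat A$ satisfies (13). Define $\operatorname{dist}$ using $\hat A$. Run (2) and (14) with discriminator step $\eta$ and generator step $\eta^2$. From every initialization and for every $k\ge5\eta^{-3}$,

$$\mathbb E|\theta_k-\theta_*|^2\le C\eta^2,\qquad \mathbb E\sup_x|D_k(x)-\tfrac12|^2\le C\eta,\qquad \mathbb E\operatorname{dist}(w_k)^2\le C\eta^{1/5}.$$

*Proof:* Condition (15) holds, so Propositions 5 and 1 with $\kappa=\eta$ give the first two bounds. Theorem 1 applies to the full feature vector. The block determinant formula gives

$$J(w)=\log\det A_{00}+\log\det(w^T\hat Aw),$$

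and $\|v\|_w=|(I-ww^T)v|$. Thus Proposition 4 holds with $\hat A$ in place of $A$, and the proof of Theorem 2 gives the third bound. ∎

## 5 Discussion

Near equilibrium, the head has average covariance about $\eta S$, which has full rank. It therefore tests every feature direction, and no fixed null space is shielded from training. Whitening prevents the features from shrinking, so the penalty can only be reduced by making them smoother. The resulting drift has size $\eta^2$ per step, which is why an analysis of the gradient flow misses it.

The results have several limits. They concern stochastic gradient training with normalized weights and a generator that can match the data. They do not cover Adam or ordinary batch normalization, so they do not show that this mechanism dominates in DCGAN. Global optimality needs a free feature layer; for a general deep network we prove only Theorem 1. Theorem 3 is global for mixtures and local in the parameters of a network generator. The exponents have not been optimized, and we report no experiments.

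## 6 Conclusions

A discriminator continues to learn after its task has become impossible. For a free feature layer, its final features are determined by the data, the function space and the regularization, regardless of earlier training. With whitening and a smoothness penalty, they form the Laplacian eigenmap and are minimax optimal for smooth downstream tasks. Without these, they are the directions of least variance. In this model, that answers the question of Mao et al. in both directions.

## References

[1] X. Mao, Z. Su, P. S. Tan, J. K. Chow, Y.-H. Wang. Is discriminator a good feature extractor? arXiv:1912.00789.

[2] I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.

[3] J. Donahue, P. Krähenbühl, T. Darrell. Adversarial feature learning. arXiv:1605.09782.

[4] A. Radford, L. Metz, S. Chintala. Unsupervised representation learning with deep convolutional generative adversarial networks. arXiv:1511.06434.

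[5] J. T. Springenberg. Unsupervised and semi-supervised learning with categorical generative adversarial networks. ICLR, 2016.

[6] T. Chen, X. Zhai, M. Ritter, M. Lucic, N. Houlsby. Self-supervised GANs via auxiliary rotation loss. arXiv:1811.11212.

[7] X. Zhang, M. Maire. Structural adversarial objectives for self-supervised representation learning. arXiv:2310.00357.

[8] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[9] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[10] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.

[11] H. Maennel et al. What do neural networks learn when trained with random labels? arXiv:2006.10455.

[12] V. Nagarajan, J. Z. Kolter. Gradient descent GAN optimization is locally stable. arXiv:1706.04156.

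[13] L. Mescheder, A. Geiger, S. Nowozin. Which training methods for GANs do actually converge? arXiv:1801.04406.

[14] V. Khrulkov, A. Babenko, I. Oseledets. Functional space analysis of local GAN convergence. arXiv:2102.04448.

[15] M. Belkin, P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. Neural Computation, 2003.

[16] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[17] H. Zhang, Z. Zhang, A. Odena, H. Lee. Consistency regularization for generative adversarial networks. arXiv:1910.12027.

[18] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.

[19] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. Annals of Probability, 1990.

[20] A. Pinkus. *n-Widths in Approximation Theory.* Springer, 1985.

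[21] D. D. Johnson, A. El Hanchi, C. J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. ICLR, 2023.

[22] M. Heusel et al. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. NeurIPS, 2017.

[23] C. Villani. *Hypocoercivity.* Memoirs of the AMS, 2009.

[24] Y. Miao, Y. Hua. Fast subspace tracking and neural network learning by a novel information criterion. IEEE Transactions on Signal Processing, 1998.

## Appendix 1

It is known that trace and log-determinant subspace objectives have no spurious local optima; see [24] for the latter. Proposition 4 is the quantitative version that we need.

*Proof of Proposition 4:* Fix $w$. Rotate the columns $R_i$ of $R$ by a fixed orthogonal matrix so that $R^TAR=\operatorname{diag}(\mu_1,\dots,\mu_m)$ with $\mu_1\le\dots\le\mu_m$. Then $J=\sum_i\zeta(\mu_i)$, where $\zeta$ is the logarithm or the identity. On $[\alpha_1,\alpha_n]$ we have $c\le\zeta'\le C$. Put $J_*=\sum_{i\le m}\zeta(\alpha_i)$.

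*The value.* By interlacing, $\mu_i\ge\alpha_i$. Hence $J-J_*$ is comparable to $\operatorname{tr}(R^TAR)-\sum_{i\le m}\alpha_i$. In an eigenbasis of $A$, the diagonal entries of $P=RR^T$ lie in $[0,1]$ and satisfy

$$\sum_{i>m}P_{ii}=\sum_{i\le m}(1-P_{ii})=\operatorname{dist}^2.$$

The trace difference therefore lies between $g\operatorname{dist}^2$ and $\alpha_n\operatorname{dist}^2$. This proves the first claim.

*The gradient.* Write $J=j(P)$, where $j(P)=\log\det(PAP+I-P)$ or $j(P)=\operatorname{tr}(PA)$. This is a smooth function on the manifold of rank-$m$ orthogonal projections, with derivatives bounded by $C$.

Put $Z=(I-P)AR$, whose columns are $Z_i=(A-\mu_i)R_i$. For tangent $v$, let $B=(I-P)\partial_vR$. Then

$$\partial_vP=BR^T+RB^T,\qquad \partial_vJ=2\sum_i\zeta'(\mu_i)B_i\cdot Z_i.$$

Thus $|\nabla j|\le C|Z|$. Choosing $B=Z$ in Definition 2 gives $|Z|\le C|\nabla J|$. The chain rule and $\Sigma\succeq I/K$ give

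$$\nabla^2J(v,v)=\nabla^2j(\partial_vP,\partial_vP)+O(|Z||v|^2),\qquad \|v\|_w^2\ge\frac{|\partial_vP|^2}{2K}. \tag{17}$$

Since $\operatorname{dist}^2\le m$, the second claim is immediate unless $|Z|$ is below a sufficiently small constant $c$. Assume that it is.

*Case 1: $\mu_m\le\alpha_m+g/2$.* Project $Z_i=(A-\mu_i)R_i$ by $I-P_*$. This gives $|(I-P_*)R_i|\le2|Z_i|/g$ for every $i$, so $\operatorname{dist}\le C|\nabla J|$.

*Case 2: $\mu_m>\alpha_m+g/2$.* Projecting by $P_*$ gives $|P_*R_m|\le2|Z|/g$. The range of $P_*$ has dimension $m$, so it contains a unit vector $e$ orthogonal to $R_1,\dots,R_{m-1}$. Let $e'$ be the normalization of $e-(e\cdot R_m)R_m$. Then $e'$ is orthogonal to all columns of $R$, and

$$e'^TAe'\le\alpha_m+C|Z|\le\mu_m-g/4.$$

Replace $R_m$ by $R_m\cos t+e'\sin t$. Because the trace and the log-determinant are concave, the second derivative of $j$ along this curve at $t=0$ is at most

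$$2\zeta'(\mu_m)(e'^TAe'-\mu_m)\le-c.$$

The curve has bounded acceleration, so this second derivative differs by $O(|Z|)$ from the Hessian of $j$ on its velocity. Lift the velocity to a vector $v$ with $|v|\le K$, using Definition 2. By (17), $\nabla^2J$ has an eigenvalue at most $-\rho$, for some $\rho\ge c$ that does not depend on $w$.

Let $v'$ be a corresponding unit eigenvector. The first part of (17) gives $\rho\le C|\partial_{v'}P|^2+C|Z|$, so $|\partial_{v'}P|^2\ge c$. The second part gives $s_\rho\ge c$. Hence $\operatorname{dist}^2\le m\le Cs_\rho$. ∎
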